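\documentclass[journal,12pt,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Convergence Proof for Adaptive Subsystem-Based Control under Time-Uniform Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Koivum\"aki, Humaloja, Paunonen, Zhu and Mattila on adaptive \textit{subsystem-based control} (SBC) of $n$th-order strict-feedback form (SFF) systems. For all initial conditions, the parameter errors stay bounded and, under a time-uniformity condition implicit in the original proof, the tracking errors tend to zero. The condition holds whenever the plant is time-invariant and the reference is bounded together with its first $n$ derivatives. An example shows that it cannot be omitted. The proof adds the square of the tracking energy to a multiple of the Lyapunov function. The sum is again nonincreasing, so convergence follows by subtracting two monotone functions, without the LaSalle--Yoshizawa theorem or Barb\u{a}lat's lemma.
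\end{abstract}

\begin{IEEEkeywords}
Adaptive control, strict-feedback systems, Lyapunov functions, asymptotic tracking.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{daptive} control designs usually come with a Lyapunov function whose decay rate involves the tracking errors but not the parameter errors. Such a function gives boundedness at once, while convergence takes a second argument. In \textit{adaptive backstepping} \cite{KKK}, that argument is the LaSalle--Yoshizawa theorem, which rests on uniform continuity and Barb\u{a}lat's lemma \cite[Thm.~8.4]{Khalil}.

This note concerns the adaptive \textit{subsystem-based control} (SBC) of Koivum\"aki \textit{et al.}~\cite{SBC}, which carries ideas of \textit{virtual decomposition control} \cite{Zhu} over to strict-feedback form (SFF) systems. Their main result \cite[Thm.~4.1]{SBC} asserts bounded parameter errors and global convergence of the tracking errors. Its proof combines a projection lemma with five cases, three subsystem lemmas, and \cite[Thm.~8.4]{Khalil}.

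We know of no other published proof of that result, but there are known substitutes for its last step. Tao \cite{Tao} showed directly that a square-integrable function with bounded derivative tends to zero, and Farkas and Wegner \cite{FW} gave quantitative versions. Variants that bound the derivative from one side only appear in \cite{AAS} and in Karafyllis and Chaillet \cite[Lemma~3, Thm.~2]{KC}, whose criterion is the closest to our argument.

Our contribution is a proof in which this step takes one differentiation. The tracking energy $E\geqslant0$ and the total energy $V\geqslant0$ satisfy $\dot V\leqslant-2\mu E$ and $\dot E\leqslant M$, with constants $\mu,M>0$. Hence both
\[
V\qquad\text{and}\qquad MV+\mu E^2
\]
are nonincreasing. So $E$ has a limit, and the limit can only be zero. The function $V$ and the cancellations in $\dot V$ are those of \cite{SBC}, and are standard in backstepping \cite{KKK}. The idea of differentiating a higher power of the error comes from \cite{Tao}; see also \cite[Lemma~6]{FW}. We claim a shorter proof, not a new convergence criterion. Remark~\ref{rem:compare} makes the comparison precise.

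The bound $\dot E\leqslant M$ requires some uniformity in time, which we state as Assumption~\ref{as:unif}. This assumption is not listed in \cite[Thm.~4.1]{SBC}, but it follows from the hypotheses of \cite[Thm.~8.4]{Khalil}. We therefore cover every case in which the original proof applies. Read with no uniformity at all, the convergence claim is false, as Proposition~\ref{prop:counter} shows.

Sections~\ref{sec:problem} and~\ref{sec:control} recall the plant and the controller. Section~\ref{sec:stability} proves the theorem, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusions} sums up.

\section{The Control Problem}
\label{sec:problem}

The plant is a chain of $n$ subsystems
\begin{equation}\label{eq:plant}
\theta_{k1}\dot x_k=\sum_{\zeta=2}^{j}\theta_{k\zeta}\gamma_{k\zeta}+g_kx_{k+1},
\qquad k\in\{1,\dots,n\},
\end{equation}
with input $x_{n+1}=u$. Each unknown constant $\theta_{k\zeta}>0$ lies in a known interval $[\underline\theta_{k\zeta},\overline\theta_{k\zeta}]$. The coefficients $\gamma_{k\zeta}$ and $g_k$ are $C^{n-k}$ functions of $(t,x_1,\dots,x_k)\in[0,\infty)\times\mathbb R^k$, and $g_k$ never vanishes. The plant is \textit{time-invariant} if none of them depends on $t$.

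The state $x_1$ is to track a reference $x_{1\rm d}=r\in C^{n-1}[0,\infty)$. In \cite{SBC}, $r^{(n)}$ is required to exist almost everywhere. We read this in the sense usual for differential equations, namely that $r^{(n-1)}$ is locally absolutely continuous. Solutions are also locally absolutely continuous, and relations involving derivatives hold for almost every $t$. The Euclidean norm is denoted by $|\cdot|$.

\section{The Control Method}
\label{sec:control}

This section restates the controller of \cite[Sec.~III]{SBC}.

\subsection{The Smooth Projection Function}

Let $\Pi(v)$ be the point of an interval $[a,b]$ nearest to $v$. The corrective term of \cite[Def.~3.1]{SBC} can be written as
\begin{equation}\label{eq:kappa}
\kappa(v)=S(v)\big(\Pi(v)-v\big).
\end{equation}
Here the switching factor $S:\mathbb R\to[0,1]$ equals $0$ on $[a,b]$ and $1$ outside a larger interval $(a-c,b+c)$. In the $k$th subsystem it is chosen so that $\kappa\in C^{n-k}$. If $\theta\in[a,b]$, then $\Pi(v)$ lies between $v$ and $\theta$, and therefore
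\begin{equation}\label{eq:sign}
(\theta-v)\kappa(v)\geqslant0\qquad\text{for all }v\in\mathbb R.
\end{equation}

\subsection{Adaptive Subsystem-Based Control}

Let $\widehat{\pmb\theta}_k$ be the estimate of $\pmb\theta_k=[\theta_{k1},\dots,\theta_{kj}]^T$. Define the tracking error, the regressor and the adaptation signal by
\[
e_k=x_{k\rm d}-x_k,\qquad
\mathbf Y_k=[\dot x_{k\rm d},-\gamma_{k2},\dots,-\gamma_{kj}],\qquad
\mathbf p_k=e_k\mathbf Y_k^T.
\]
The desired states $x_{2\rm d},\dots,x_{n\rm d}$, the input $u=x_{(n+1)\rm d}$ and the estimates are given by
\begin{align}
g_kx_{(k+1)\rm d}&=\mathbf Y_k\widehat{\pmb\theta}_k+\delta_{k-1}g_{k-1}e_{k-1}+\lambda_ke_k,\label{eq:control}\\
\dot{\widehat\theta}_{k\zeta}&=\rho_{k\zeta}\big(p_{k\zeta}+\sigma_{k\zeta}\kappa_{k\zeta}(\widehat\theta_{k\zeta})\big).\label{eq:update}
\end{align}
The gains $\lambda_k,\delta_k,\rho_{k\zeta},\sigma_{k\zeta}$ are arbitrary positive constants, the term $\delta_0g_0e_0$ is zero, and $\kappa_{k\zeta}$ is \eqref{eq:kappa} for the interval $[\underline\theta_{k\zeta},\overline\theta_{k\zeta}]$. The initial estimates may lie outside these intervals. As in \cite{SBC}, $\dot x_{k\rm d}$ is the exact derivative along the closed loop.

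\section{Stability Analysis}
\label{sec:stability}

Put $\widetilde{\pmb\theta}_k=\pmb\theta_k-\widehat{\pmb\theta}_k$ and $z=(e_1,\dots,e_n,\widetilde{\pmb\theta}_1,\dots,\widetilde{\pmb\theta}_n)$. Equation \eqref{eq:plant} reads $g_kx_{k+1}=\mathbf Y_k\pmb\theta_k-\theta_{k1}\dot e_k$. Its difference with \eqref{eq:control} is the error equation
\begin{equation}\label{eq:error}
\theta_{k1}\dot e_k=-\lambda_ke_k-\delta_{k-1}g_{k-1}e_{k-1}+g_ke_{k+1}+\mathbf Y_k\widetilde{\pmb\theta}_k,
\end{equation}
where $e_{n+1}=0$. The next lemma records that $z$ can serve as the state, a fact used tacitly in \cite{SBC}.

\begin{lemma}\label{lem:state}
Each $x_k$ and $\mathbf Y_k$ is a continuous function of $(t,z,r,\dots,r^{(n)})$, with no explicit dependence on $t$ if the plant is time-invariant. With these functions substituted, \eqref{eq:update} and \eqref{eq:error} form an equation $\dot z=F_0(t,z)+F_1(t,z)r^{(n)}(t)$ with continuous $F_0,F_1$, which is equivalent to the closed loop.
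\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:state}.
\end{IEEEproof}

By Carath\'eodory's theorems \cite[Sec.~I.5]{Hale}, an equation of this form with locally integrable $r^{(n)}$ has a maximal solution for every $z(0)$, and every bounded maximal solution is defined on $[0,\infty)$. This is the only outside result that we use.

\begin{assump}\label{as:unif}
As functions of $(t,z)$, the signals $\mathbf p_1,\dots,\mathbf p_n$ are bounded on $[0,\infty)\times K$ for every compact set $K$.
\end{assump}

\begin{remark}\label{rem:unif}
Assumption~\ref{as:unif} holds in each of the following cases.
\begin{enumerate}
\item The plant is time-invariant and $r,\dots,r^{(n)}$ are bounded. Then Lemma~\ref{lem:state} makes $\mathbf p_k$ a continuous function of bounded arguments. The plant and reference simulated in \cite[Sec.~V]{SBC} are of this kind.
\item The right-hand side of the equation for $z$ is locally Lipschitz in $z$, uniformly in $t$, and is bounded at $z=0$. These are hypotheses of \cite[Thm.~8.4]{Khalil}, on which the proof in \cite{SBC} relies. They bound the right-hand side on $[0,\infty)\times K$, and \eqref{eq:update} then bounds $\mathbf p_k$.
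\end{enumerate}
\end{remark}

\begin{theorem}\label{thm:main}
For arbitrary initial conditions, every maximal solution of \eqref{eq:plant}, \eqref{eq:control}, \eqref{eq:update} is defined on $[0,\infty)$, and all $e_k$ and $\pmb\theta_k-\widehat{\pmb\theta}_k$ are bounded. Under Assumption~\ref{as:unif}, moreover, $e_k(t)\to0$ as $t\to\infty$ for every $k\in\{1,\dots,n\}$.
\end{theorem}

\begin{IEEEproof}
Let $\Delta_1=1$, $\Delta_{k+1}=\Delta_k/\delta_k$ and $\mu=\min_k\lambda_k/\theta_{k1}$, and set
\[
E=\frac12\sum_k\Delta_k\theta_{k1}e_k^2,\qquad
V=E+\frac12\sum_{k,\zeta}\frac{\Delta_k}{\rho_{k\zeta}}\widetilde\theta_{k\zeta}^{\,2},\qquad
w=\sum_k\Delta_k\mathbf p_k^T\widetilde{\pmb\theta}_k.
\]
Multiply \eqref{eq:error} by $\Delta_ke_k$ and sum over $k$. For $1\leqslant k<n$, the product $g_ke_ke_{k+1}$ receives the coefficient $\Delta_k-\Delta_{k+1}\delta_k=0$. Thus
\begin{equation}\label{eq:E}
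\dot E=w-\sum_k\Delta_k\lambda_ke_k^2\leqslant w-2\mu E.
\end{equation}
By \eqref{eq:update} and \eqref{eq:sign},
\begin{equation}\label{eq:V}
\dot V=\dot E-w-\sum_{k,\zeta}\Delta_k\sigma_{k\zeta}\widetilde\theta_{k\zeta}\,\kappa_{k\zeta}(\widehat\theta_{k\zeta})\leqslant-2\mu E.
\end{equation}
Since $V$ is a positive definite quadratic form in $z$, the solution $z$ is bounded and hence is defined on $[0,\infty)$.

Assumption~\ref{as:unif} now gives a constant $M>0$ with $w\leqslant M$ along the solution. Then $\dot E\leqslant M$ by \eqref{eq:E}, and
\begin{equation}\label{eq:key}
\frac{d}{dt}\big(MV+\mu E^2\big)\leqslant-2\mu ME+2\mu ME=0.
\end{equation}
The functions $V$ and $MV+\mu E^2$ are nonnegative and nonincreasing, so both converge. Hence $E^2$ converges, and so does $E\geqslant0$. A positive limit would force $V\to-\infty$ by \eqref{eq:V}. Therefore $E\to0$, that is, $e_k\to0$ for every $k$.
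\end{IEEEproof}

\begin{remark}\label{rem:compare}
The sign \eqref{eq:sign} replaces the quantitative projection estimate \cite[Lemma~A.1]{SBC}. The sums \eqref{eq:E} and \eqref{eq:V} replace the subsystem estimates \cite[Lemmas~4.1--4.3]{SBC}; the terms that cancel are the \textit{stability connectors} of \cite{SBC}. The main saving comes after \eqref{eq:V}, where the known routes are as follows.
\begin{enumerate}
\item The route of \cite{SBC}, through \cite[Thm.~8.4]{Khalil}, integrates \eqref{eq:V}, bounds the whole vector field, deduces that the dissipation rate is uniformly continuous, and applies Barb\u{a}lat's lemma.
\item A route through \cite{Tao} or \cite{FW} shows $e_k\in L_2$ and bounds each $\dot e_k$ from both sides, coupling terms included. It then applies a separate lemma on integrable functions.
\item A route through \cite{KC} needs only $\dot E\leqslant M$. It passes to quasi-uniform continuity and then to an extension of Barb\u{a}lat's lemma, which is proved by extracting a sequence of disjoint intervals.
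\end{enumerate}
Inequality \eqref{eq:key} takes the place of any of these chains, including the proof of its final lemma. It needs only an upper bound on the scalar $w$. Lipschitz constants, bounds on $g_k$ and uniqueness of solutions play no part in it.
\end{remark}

\section{A Counterexample without Uniformity}
\label{sec:example}

This section is not needed for Theorem~\ref{thm:main}. It shows that Assumption~\ref{as:unif} cannot be deleted, because a fast pulse in the reference can briefly turn parameter error into tracking error with almost no loss of energy.

\begin{proposition}\label{prop:counter}
For every $n\geqslant2$, there are a time-invariant plant \eqref{eq:plant}, a controller \eqref{eq:control}--\eqref{eq:update}, a bounded $C^\infty$ reference and an initial condition such that $e_1(m)\geqslant1/4$ for all integers $m\geqslant1$.
\end{proposition}

\begin{IEEEproof}
Take $g_k=1$ and $\gamma_{k\zeta}=0$. Let all parameters and gains equal $1$, with parameter intervals $[1/2,3/2]$. Using narrow bumps around the positive integers, choose a smooth $r:[0,\infty)\to[0,\pi/2]$ with
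\[
r(0)=0,\qquad r(m)=\frac\pi2\quad(m\geqslant1),\qquad\int_0^\infty r\,dt\leqslant\frac14.
\]
Start with $\widetilde\theta_{11}=1/2$ and all other entries of $z$ equal to zero. Here $V=|z|^2/2$, so \eqref{eq:V} gives $|z|\leqslant1/2$ on $[0,\infty)$, and all corrective terms vanish. Regard the regressors along this solution as given functions of time. Then $z$ solves the linear system $\dot z=A(t)z$ defined by
\[
\dot e_k=-e_k-e_{k-1}+e_{k+1}+\mathbf Y_k(t)\widetilde{\pmb\theta}_k,\qquad
\dot{\widetilde{\pmb\theta}}_k=-\mathbf Y_k(t)^Te_k,
\]
with $e_0=e_{n+1}=0$. The off-diagonal part of $A$ is skew-symmetric and its diagonal is nonpositive, so $y^TAy\leqslant0$ for all $y$.

Let $z^*$ have the entries $e_1^*=\frac12\sin r$ and $\widetilde\theta_{11}^*=\frac12\cos r$, and zeros elsewhere. Then $z^*(0)=z(0)$. Since $\mathbf Y_1=[\dot r,0,\dots,0]$, the residual $h=\dot z^*-Az^*$ equals $\frac12\sin r$ in the rows of $e_1$ and $e_2$ and vanishes in all other rows. In particular, $|h|\leqslant r$. The difference $y=z-z^*$ satisfies $y^T\dot y\leqslant|y||h|$, so $\frac{d}{dt}|y|\leqslant r$ almost everywhere. Hence $|y|\leqslant1/4$ at all times, and $e_1(m)\geqslant e_1^*(m)-1/4=1/4$.
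\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}

The main theorem on adaptive SBC follows from the monotonicity of two functions. The first, $V$, bounds the tracking and parameter errors. The second, $MV+\mu E^2$, makes the tracking errors converge under Assumption~\ref{as:unif}. That assumption is implied by the hypotheses which the original proof needs, it holds for time-invariant plants with bounded $r,\dots,r^{(n)}$, and convergence can fail without it.

\appendices

\section{Proof of Lemma~\ref{lem:state}}
\label{app:state}

Let $\xi_0=(t,r)$ and $\xi_k=(t,r,\dots,r^{(k)},e_1,\dots,e_k,\widetilde{\pmb\theta}_1,\dots,\widetilde{\pmb\theta}_k)$, omitting $t$ if the plant is time-invariant. We show by induction on $k\leqslant n$ that $x_{k\rm d}$ is a $C^{n-k+1}$ function of $\xi_{k-1}$ and that $\dot\xi_{k-1}$ is a $C^{n-k}$ function of $\xi_k$. This is clear for $k=1$.

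Suppose that it holds up to $k$. Then the states $x_i=x_{i\rm d}-e_i$, $i\leqslant k$, and, by the chain rule, $\dot x_{k\rm d}$ are $C^{n-k}$ functions of $\xi_k$. So are $\mathbf Y_k$ and, by \eqref{eq:control} and $g_k\neq0$, also $x_{(k+1)\rm d}$. If $k<n$, then \eqref{eq:update} and \eqref{eq:error} express $\dot{\widetilde{\pmb\theta}}_k$ and $\dot e_k$ as $C^{n-k}$ functions of $(\xi_k,e_{k+1})$, which completes the induction. The derivative $r^{(n)}$ enters only as one component of $\dot\xi_{n-1}$. It therefore appears affinely in $\dot x_{n\rm d}$, and hence in $\dot z$.

Conversely, given a solution $z$, define $x_{k\rm d}$, $x_k$ and $u$ by the functions just constructed. The chain rule shows that the first entry of $\mathbf Y_k$ is the derivative of $x_{k\rm d}$. Equation \eqref{eq:control} holds by construction, and together with \eqref{eq:error} it gives \eqref{eq:plant}. Finally, the relations $x_k=x_{k\rm d}(\xi_{k-1})-e_k$ are triangular, so initial states and estimates correspond bijectively to values of $z(0)$.\hfill$\blacksquare$

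\end{document}
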